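# Cherry-picking via Markov's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A reporter who chooses which datasets to publish can make a useless algorithm look significantly better than its competitor. Komiyama and Maehara proved a finite-sample version of this statement using uniform order statistics, a concentration theorem for the Beta distribution, and estimates of normal quantiles. We give a self-contained proof of a few lines from Markov's inequality. It keeps their constants, improves the failure probability, and extends to non-normal scores. We also give short proofs of the two theorems behind their post-reporting remedy. Both fail for some parameter values as printed, so we supply counterexamples and prove corrected versions.

## 1 Introduction

An empirical claim in machine learning is expected to survive a change of datasets. A small $p$-value is evidence that it will, but only if the datasets were chosen without looking at the results.

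Komiyama and Maehara [KM18] quantified what happens otherwise. Their reporter sees $n$ scores that are pure noise and publishes $k$ of them. Their main theorem [KM18, Theorem 2] says that the report is significant with high probability once $k$ is large and $k/n\le 1/2-\epsilon$. Their remedy is to demand a minimum improvement [KM18, Theorem 4] and to let an inspector compare the report with fresh data [KM18, Theorem 5].

This paper treats all three results. The proofs use Markov's inequality and elementary properties of the normal distribution, and they rely on no cited theorem.

**Contributions:** We answer the following questions.

- **How little is needed to prove that cherry-picking succeeds?** It suffices to record one sign per dataset, indicating whether its score reaches $\epsilon/2$, and to compute one exponential moment (Section 3). This proves the main theorem on its whole parameter range. The distribution of order statistics, Beta concentration and Mills' ratio all drop out.
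- **How large can the selected mean be?** The inequality $e^x\ge 1+x$ controls all reports at once (Section 4.1). Three lines replace the longest proof in [KM18] and give a smaller threshold.
- **When does the inspector succeed?** We give a necessary and sufficient condition, which corrects the printed one (Section 4.2).

### 1.1 Related work

**The original analysis:** We know of no proof of these statements other than those in [KM18]. Their main proof maps the scores to uniform variables, identifies the $k$-th order statistic as a Beta variable, and applies the sub-Gaussian bound of Marchal and Arbel [MA17]. That bound is proved through the differential equation of the confluent hypergeometric function. We keep the observation of [KM18] that it is enough for every reported score to clear the significance threshold. Our inspector argument is their calculation, carried out with equalities. We do not revisit their case $k=1$ or their conservative $p$-value.

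**Counting exceedances:** The exponential moment method is classical [Che52, Hoe63]. So is bounding a sample quantile by counting exceedances and applying Hoeffding's inequality [Ser80, Section 2.3.2]. Our main proof uses this idea. With threshold $\epsilon/2$ and exponent $\epsilon$, a single comparison of power series gives the required constants, so even Hoeffding's lemma and the optimization of the exponent are unnecessary.

**Averages of the largest scores:** Bellec, Lecué and Tsybakov [BLT18, Proposition E.1] bound the average of the largest squared Gaussians by convexity and a Chernoff bound; see also [RH23, Lemma 2.20]. Our Lemma 1 is a one-sided, linear form of that argument, and we do not claim it as a new inequality. The familiar union bound over all $\binom nk$ reports depends better on the confidence level, but it needs independence and a binomial estimate.

**Selection and replication:** Biau [Bia26] studies the bias caused by reporting one analysis out of many, and its removal by independent evaluation. Here the report is an average of $k$ selected results.

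## 2 Problem Setup

There are $n$ datasets, and the score $v_i$ is the improvement measured on dataset $i$. After seeing all scores, the reporter publishes a *report* $P\subseteq\{1,\dots,n\}$ of size $k\ge1$. In [KM18], $n$ and $k$ are written $N_A$ and $N_P$.

**Assumption 1** (No true improvement). The scores $v_1,\dots,v_n$ are independent $\mathcal N(0,1)$ variables.

This is the setting of the three theorems under discussion, and it is in force unless stated otherwise.

### 2.1 Testing

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and write $z_a=\bar\Phi^{-1}(a)$. Recall that $\phi\le 1/\sqrt{2\pi}<1/2$ and $\mathbb E[e^{tv_i}]=e^{t^2/2}$.

**Definition 1** (Standard $p$-value). The mean and the $p$-value of a report $P$ are
$$
\hat\mu_P=\frac1k\sum_{i\in P}v_i,\qquad p_P=\bar\Phi\big(\sqrt k\,\hat\mu_P\big).
$$
The report is *significant* at level $\alpha$ if $p_P\le\alpha$.

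## 3 Standard $p$-value of a Selected Report

**Theorem 1** (Biased reporter). *Let $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$, and suppose that*
$$
\frac kn\le\frac12-\epsilon,\qquad k\ge\frac{8\log(1/\alpha)}{\epsilon^2}.
$$
*Then a report with $p_P\le\alpha$ exists with probability at least $1-e^{-\epsilon^2n}$. In particular, if $\delta\in(0,1)$ and $k\ge\log(1/\delta)/(2\epsilon^2)$, such a report exists with probability at least $1-\delta$.*

The proof is in Appendix B.1. The intuition is that almost half of the scores reach $\epsilon/2$, and any $k$ of those form a significant report.

The last assertion of Theorem 1 is [KM18, Theorem 2]. The first assertion is stronger, because its failure probability decays with the number of available datasets even when $k$ is fixed.

The statement in [KM18] prints the success probability as $\delta$, while its proof concerns $1-\delta$. This is a misprint. The printed wording follows from Theorem 1 when $\delta\le1/2$, and it fails as $\delta\to1$: for $\alpha<1/2$, no report is significant if all scores are negative.

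Our proof also closes a small gap. The last display of the original proof requires
$$
\frac{k}{n+1}+\sqrt{\frac{\log(1/\delta)}{2n}}\le\frac12-\frac\epsilon2,
$$
which the hypotheses do not imply. For $\epsilon=0.1$, $k=4000$, $n=10000$ and $\delta=e^{-80}$, the left side exceeds $0.46$ and the right side is $0.45$. Theorem 1 shows that the stated constants are nevertheless valid.

## 4 Inspector Model

The remedy of [KM18] has two stages. The report must first show an improvement larger than some $g>0$, written $\mu_{\rm gap}$ there. It is then compared with fresh data.

### 4.1 Minimum improvement

Call a report *accepted* if $\bar\Phi(\sqrt k(\hat\mu_P-g))\le\alpha$, or equivalently if
$$
\hat\mu_P\ge g+z_\alpha/\sqrt k. \tag{4.1}
$$

**Theorem 2** (Minimum improvement). *Let $\alpha,\delta\in(0,1)$ and $1\le k\le n$. If*
$$
g+\frac{z_\alpha}{\sqrt k}\ge\sqrt{2\log\frac{n}{k\delta}}, \tag{4.2}
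$$
*then with probability at least $1-\delta$ no report is accepted. In particular, this holds if $\alpha\le1-e^{-36k}$ and*
$$
g\ge3\sqrt{2\log\frac1\delta}+7\sqrt{2\log\frac{en}{k}}+\frac{\pi}{2k}. \tag{4.3}
$$

Condition (4.3) is the hypothesis of [KM18, Theorem 4]. The original proof bounds the $k$ largest order statistics one at a time and sums the bounds through an error-function integral. Our proof bounds their mean directly.

The original statement allows every $\alpha\in(0,1)$, but some restriction is necessary. If $\alpha\to1$ with the other parameters fixed, the right side of (4.1) tends to $-\infty$. Even a fixed report is then accepted with probability tending to one. Our restriction admits every $\alpha\le1-10^{-15}$.

### 4.2 Detection by the inspector

The inspector draws $k$ further $\mathcal N(0,1)$ scores, independent of each other and of the reporter's scores and choice. With $\hat\mu_I$ denoting their mean, the inspector *flags* the report at level $\beta$ if
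$$
p_Z=\bar\Phi\Big(\sqrt{k/2}\,(\hat\mu_P-\hat\mu_I)\Big)\le\beta.
$$

**Theorem 3** (Inspector). *Let $\alpha,\beta,\delta\in(0,1)$. Every accepted report is flagged with conditional probability at least $1-\delta$ if and only if*
$$
\sqrt k\,g\ge\sqrt2\,z_\beta+z_\delta-z_\alpha. \tag{4.4}
$$

Thus a margin of order $1/\sqrt k$ suffices for every $n$, as [KM18, Theorem 5] asserts. The hypothesis printed there, however, is
$$
\sqrt k\,g\ge z_\beta+(z_\alpha+z_\delta)/\sqrt2. \tag{4.5}
$$
Subtracting the right side of (4.4) from that of (4.5) gives
$$
\big(1-1/\sqrt2\big)\big[(3+2\sqrt2)z_\alpha-\sqrt2\,z_\beta-z_\delta\big].
$$
Hence (4.5) is sufficient whenever the bracket is nonnegative, for example when $\alpha\le\min(\beta,\delta,1/2)$. Since (4.4) is necessary, Theorem 3 covers every case in which the printed guarantee holds for all accepted reports.

In general (4.5) is not sufficient. Take $k=1$, $\alpha=\delta=1/2$ and $g=z_\beta=1$, so that (4.5) holds. As $n\to\infty$, the reporter finds a score $v\in[1,1.1]$ with probability tending to one. This score is accepted, but it is flagged with probability only $\bar\Phi(\sqrt2-v)<0.4$.

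The last step of the proof in [KM18] actually uses $\sqrt k\,g\ge\sqrt2\,z_\beta+z_\delta+z_\alpha$. For $\alpha\le1/2$, this implies (4.4).

## 5 Relaxed Assumptions

### 5.1 Non-normal scores

The proof of Theorem 1 uses only that the scores are independent and satisfy $\mathbb P[v_i<\epsilon/2]\le1/2+\epsilon/4$. The theorem therefore holds, with $p_P$ as in Definition 1, for any independent scores with median zero and density at most $1/2$. Standard Cauchy scores are an example.

The same report also defeats the one-sided sign test and the Wilcoxon signed rank test. All its scores are positive, so both exact $p$-values equal $2^{-k}\le e^{-\epsilon^2k/8}\le\alpha$.

### 5.2 Dependent scores

The proof of Theorem 2 uses only that $\mathbb E[e^{tv_i}]\le e^{t^2/2}$ for all $i$ and $t\ge0$. The theorem therefore holds for such scores under arbitrary dependence, which allows for overlapping datasets.

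## 6 Conclusion

The effect of cherry-picking can be bounded from both sides without the theory of order statistics. Markov's inequality applied to a product shows that the reporter reaches significance. Applied to a sum, it limits how large the reported mean can be. The inspector's guarantee is a single normal probability.

All statements about the $z$-tests assume a known variance. Finite-sample versions for the Student-$t$ procedures of [KM18] are left for future work.

## A Lemma

**Lemma 1** (Selected mean). *For every $t\ge0$,*
$$
\mathbb P\big[\hat\mu_P\ge t\text{ for some report }P\big]\le\frac nk\,e^{-t^2/2}.
$$
*The case $n=k=1$ is the usual bound $\bar\Phi(t)\le e^{-t^2/2}$.*

*Proof.* The nonnegative variable $W=\sum_{i=1}^n e^{t(v_i-t)}$ has mean $ne^{-t^2/2}$. If $\hat\mu_P\ge t$ for some $P$, then $e^x\ge1+x$ gives
$$
W\ge\sum_{i\in P}\big(1+t(v_i-t)\big)\ge k.
$$
Apply Markov's inequality to $W$. ∎

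## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Put $s_i=1$ if $v_i<\epsilon/2$, and $s_i=-1$ otherwise. By symmetry and $\phi\le1/2$, we have $\mathbb E[s_i]=\mathbb P[|v_i|<\epsilon/2]\le\epsilon/2$. Since $e^{\epsilon s_i}=\cosh\epsilon+s_i\sinh\epsilon$ and $(j+1)!\le(2j)!$ for all $j\ge0$,
$$
\mathbb E[e^{\epsilon s_i}]\le\cosh\epsilon+\frac\epsilon2\sinh\epsilon
=\sum_{j\ge0}\frac{(j+1)\,\epsilon^{2j}}{(2j)!}
\le\sum_{j\ge0}\frac{\epsilon^{2j}}{j!}=e^{\epsilon^2}.
$$

If fewer than $k$ scores reach $\epsilon/2$, then $\sum_i s_i>n-2k\ge2\epsilon n$. By Markov's inequality and independence, this has probability at most
$$
e^{-2\epsilon^2n}\prod_{i=1}^n\mathbb E[e^{\epsilon s_i}]\le e^{-\epsilon^2n}.
$$

Otherwise, report any $k$ scores that reach $\epsilon/2$. Then
$$
p_P\le\bar\Phi\big(\epsilon\sqrt k/2\big)\le e^{-\epsilon^2k/8}\le\alpha.
$$
For the last assertion, $n\ge2k$ gives $e^{-\epsilon^2n}\le e^{-2\epsilon^2k}\le\delta$. ∎

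### B.2 Proof of Theorem 2

*Proof.* Let $t=\sqrt{2\log(n/(k\delta))}$. By (4.1) and (4.2), an accepted report has $\hat\mu_P\ge t$. By Lemma 1, such a report exists with probability at most $(n/k)e^{-t^2/2}=\delta$.

For the last assertion, note that $t\le\sqrt{2\log(1/\delta)}+\sqrt{2\log(en/k)}$ and $\log(en/k)\ge1$. Hence (4.3) gives $g\ge t+6\sqrt2$. Moreover, $\alpha\le1-e^{-36k}\le\bar\Phi(-6\sqrt{2k})$ gives $z_\alpha/\sqrt k\ge-6\sqrt2$. Adding these two bounds yields (4.2). ∎

### B.3 Proof of Theorem 3

*Proof.* A report escapes being flagged exactly when $\sqrt k\,\hat\mu_I>\sqrt k\,\hat\mu_P-\sqrt2\,z_\beta$. Given the report, $\sqrt k\,\hat\mu_I$ is standard normal, so this event has probability $\bar\Phi(\sqrt k\,\hat\mu_P-\sqrt2\,z_\beta)$. Over the accepted values (4.1), its maximum is
$$
\bar\Phi\big(\sqrt k\,g+z_\alpha-\sqrt2\,z_\beta\big),
$$
which is at most $\delta$ if and only if (4.4) holds. If (4.4) fails, then by continuity the escape probability exceeds $\delta$ on an interval of accepted means, and the mean of a fixed report lies in that interval with positive probability. ∎
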